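\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\triu}{triu}
\DeclareMathOperator{\tril}{tril}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\pos}{pos}
\def\bbR{{\mathbb R}}
\def\cG{{\mathcal G}}
\def\cM{{\mathcal M}}
\def\cU{{\mathcal U}}
\def\cV{{\mathcal V}}
\def\cX{{\mathcal X}}
\def\eps{\varepsilon}
\def\Oe{O_w(\varepsilon)}

\title{The Householder QR factorization of a matrix with a fixed number of
banded-plus-semiseparable blocks takes linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

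\begin{document}
\maketitle

\begin{abstract}
Chen and Olver proved that the Householder QR factorization of a
banded-plus-semiseparable (BPS) matrix has a BPS factor matrix and linear cost,
and left the block case open. We settle it for any fixed number of blocks by
means of a general rank theorem. Split the indices of a nonsingular matrix into
two classes, with off-diagonal submatrices of ranks $r$ and $p$. The Householder
vectors formed between the $j$-th and the $(j+1)$-st change of class have rank at
most $r(\lfloor j/2\rfloor+1)+p\lceil j/2\rceil$ on the other class, and this
bound is attained for all $r$, $p$ and $j$. The proof gives an algorithm with no
pivoting and no truncation. For nonsingular matrices of order $N$ with bounded
ranks and bandwidths, it computes in $O(N)$ operations the standard Householder
QR factorization of matrices with a fixed number of BPS blocks and of
hierarchically semiseparable matrices. It does the same for the QL factorization
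of the arrowhead matrices of one-dimensional $hp$-FEM, uniformly in the degree
and the number of elements. For these classes the backward error is $O(N\eps)$
times a norm of the generators, whatever the condition number, where $\eps$ is
the unit roundoff and $N\eps$ is small. For banded blocks and for orthonormal
generators that norm is $\|A\|_F$.
\end{abstract}

\section{Introduction}

A \emph{block banded-plus-semiseparable} (block BPS) matrix
$A\in\bbR^{N\times N}$ consists of $K\times K$ blocks
\begin{equation}\label{eq:bps}
A_{ab}=\underbrace{B_{ab}}_{\text{bandwidths }(\ell,m)}
+\underbrace{\tril(U_aV_b^\top,-1)}_{\text{lower rank }r_0}
+\underbrace{\triu(W_aS_b^\top,1)}_{\text{upper rank }p_0},
\qquad 1\le a,b\le K.
\end{equation}
The diagonal blocks are square, and the largest has order $n$. Blocks with
unrelated generators also have this form, after $r_0$ and $p_0$ are multiplied
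by at most $K^2$. For such a matrix we put
\begin{equation}\label{eq:rps}
r=r_0+K\ell,\qquad p=p_0+Km,\qquad s=r+p .
\end{equation}

For $K=1$, \citet{chen} proved that the factor matrix of the standard
Householder QR factorization, which holds $R$ and the Householder vectors, is BPS
with ranks $(r_0,r_0+p_0)$ and bandwidths $(\ell,\ell+m)$. They compute it in
$O(n)$ operations. Their evidence for stability consists of experiments with
diagonally dominant matrices.

Linear-time orthogonal factorizations of other kinds are much older. A
quasiseparable matrix has a QR factorization in which $Q$ is a product of small
orthogonal matrices, and the upper rank of $R$ is at most the sum of the two
ranks of $A$ \citep{dewilde,delvaux,vandebril,eidelman}. Hierarchically
semiseparable (HSS) matrices have two-sided ULV factorizations \citep{cgp}. Both
classes are contained in the tree quasi-separable matrices of \citet{tqs}.
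Backward stable solvers are given by \citet{bella} and \citet{xixia}, while
\citet{dopico} showed that a fast QR-based solver can be unstable. None of these
methods returns the standard Householder vectors. \citet{kressner} approximate
those vectors for hierarchically off-diagonal low-rank matrices in
$O(N\log^2N)$ operations, assuming that the truncated ranks stay bounded.

\citet[Section 6]{chen} ask for an extension of their theorem to block BPS
matrices, with the aim of an $O(N)$ QL factorization of the $hp$-FEM matrices of
\citet{knook}. Interlacing the blocks turns \eqref{eq:bps} into a quasiseparable
matrix. That is enough for solving linear systems, but it changes both $Q$ and
$R$. In the given order, the reflectors of each block column fill in all later
blocks, and the question is how fast the ranks of those blocks grow.

We show that the growth is at most linear. Our results are as follows.
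\begin{enumerate}
\item Theorem~\ref{thm:rank} bounds the off-diagonal ranks of $R$ and of the
Householder vectors, for every nonsingular matrix and every splitting of the
indices into two classes. In this generality the bounds are sharp. A splitting
into a leading and a trailing interval gives the off-diagonal ranks of the
Chen--Olver factor matrix.
\item Theorem~\ref{thm:cost} gives an algorithm for nonsingular tree
quasi-separable matrices. For \eqref{eq:bps} with $1\le s\le n$ it costs
$O(K^4s^2n)$ operations. It has linear cost for HSS matrices of bounded rank and
for the $hp$-FEM matrices, although the number of blocks of the latter is
unbounded (Corollaries~\ref{cor:block}--\ref{cor:hss}).
\item Theorem~\ref{thm:stable} bounds the backward error of the factorization
and of the resulting solver in terms of the size of normalized generators. No
condition number enters. Already for $K=1$, the BPS representation of $R$ admits
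no such bound (Remark~\ref{rem:unstable}).
\end{enumerate}

The method keeps the trailing matrix as the product of an orthogonal matrix and
a matrix whose ranks do not grow. Both factors are organized around one node of a
tree, the centre, where a Householder step is a small dense computation. Several
ingredients are known. Reflectors are computed in the coordinates of an
orthonormal basis by \citet{kressner}, and are recovered from an orthonormal
factor by \citet{ballard}. Our initial pass is the usual first sweep of the
quasiseparable and ULV solvers. The identity \eqref{eq:turn} is a block form of
the turnover of rotations \citep{vandebril}, and a movable centre of
orthogonality is standard for matrix product states \citep{schollwock}. What we
add is a representation that is closed under both Householder steps and moves of
the centre, with the least possible worst-case growth of the ranks.

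Section~\ref{sec:factors} fixes conventions, and Section~\ref{sec:structure}
proves the rank bounds. Section~\ref{sec:algorithms} contains the algorithms,
Section~\ref{sec:stability} the error analysis, and
Section~\ref{sec:conclusions} some open questions. Sharpness is proved in
Appendix~\ref{sec:sharp}.

\begin{remark}
If matrices of order $d$ are multiplied in $O(d^\omega)$ operations, where
$2<\omega\le3$, our cost for $K=1$ is $O(s^{\omega-1}n)$. The count of
\citet{chen} is $O(rsn)$, so for $\omega<3$ ours is asymptotically smaller when
$r$ and $p$ are comparable. The error analysis assumes conventional
multiplication.
\end{remark}

\section{The Householder factors}\label{sec:factors}

We use the LAPACK rule. For $a\in\bbR^d$ with $a[2{:}d]\ne0$, put
\[
y=\frac{a+\sign(a_1)\|a\|e_1}{a_1+\sign(a_1)\|a\|},\qquad
\tau=\frac2{\|y\|^2},\qquad \sign(0)=1 .
\]
If $a[2{:}d]=0$, put $y=e_1$ and $\tau=0$. The $k$-th \emph{Householder step}
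applies this rule to rows $k,\dots,N$ of the current $k$-th column, pads $y$ with
$k-1$ leading zeros to get $y_k$, and multiplies the matrix by
$H_k=I-\tau_ky_ky_k^\top$. We write
\[
A=QR,\qquad Q=H_1\cdots H_N,\qquad Y=[y_1,\dots,y_N].
\]
The factor matrix is $F=R+Y-I$. The \emph{trailing matrix} after $k$ steps is
\[
A_k=(H_k\cdots H_1A)[k+1{:}N,\,k+1{:}N],
\]
and its rows and columns keep their original indices.

\begin{lemma}\label{lem:inv}
Let $X$ have $j$ columns and at least $j$ rows. Let $T$ be upper triangular with
positive diagonal, and let $\cU=I_j\oplus\cU'$ have orthonormal columns. If the
Householder steps on $X$ produce $(y_i,\tau_i)$, then those on $\cU XT$ produce
$(\cU y_i,\tau_i)$, for $1\le i\le j$.
\end{lemma}

\begin{proof}
Suppose that $i-1$ steps have turned the two matrices into $X'$ and $\cU X'T$.
The first $i-1$ columns of $X'$ vanish from row $i$ on. Hence, if $a$ is the
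vector used by step $i$ on $X'$, the vector used on $\cU X'T$ is
$T[i,i](I_{j-i+1}\oplus\cU')a$. The rule is invariant under positive scaling and
commutes with isometries that leave the first coordinate alone, so it gives
$(\cU y_i,\tau_i)$. The identity
$(I-\tau_i\cU y_iy_i^\top\cU^\top)\cU=\cU(I-\tau_iy_iy_i^\top)$ completes the
induction.
\end{proof}

A \emph{local QR factorization} of a $d_1\times d_2$ matrix is
$X=O\left[\begin{smallmatrix}T\\0\end{smallmatrix}\right]$, where $O$ is square
orthogonal and $T$ is upper trapezoidal, with nonnegative diagonal and
$\min(d_1,d_2)$ rows. Applied to $X^\top$ it gives a \emph{local LQ
factorization} $X=LE$, where $E$ has $\min(d_1,d_2)$ orthonormal rows. Both are
computed with reflectors, and neither involves a rank decision. We write $(x,z)$
for stacked column vectors and $|x|$ for the number of entries of $x$. Empty
vectors and matrices are allowed.

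\section{Structure of the factors for rank-structured matrices}
\label{sec:structure}

Fix a tree of maximum degree at most three, and assign each index $i$ to a node
$\nu(i)$. For a vector $x$, let $x_v$ list its entries at the node $v$ in
increasing order of index. Once a root is chosen, a primed subscript runs over
children. Thus $(x_v,\xi_{v'})$ stacks $x_v$ and the vectors $\xi_{v'}$ of all
children $v'$ of $v$. Our input format is that of \citet{tqs}, written for a
rooted tree.

\begin{definition}\label{def:gen}
Matrices $(\Phi_v,\Psi_v,D_v)$ are \emph{generators of order $(r,p)$} for $A$ if
$b=Ax$ is given by
\[
z_v=(x_v,\xi_{v'}),\qquad \xi_v=\Phi_vz_v,\qquad
(b_v,\eta_{v'})=D_vz_v+\Psi_v\eta_v .
\]
Here $|\eta_v|\le r$ and $|\xi_v|\le p$, and both vectors are empty at the root.
For each child $v'$, the block of $D_v$ that maps $\xi_{v'}$ to $\eta_{v'}$ is
zero. We put $s=r+p$.
\end{definition}

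A path gives the quasiseparable matrices. A binary tree with all indices at the
leaves gives the HSS matrices. We keep the trailing matrices in the following
form.

\begin{definition}\label{def:centred}
Root the tree at a node $u$, the \emph{centre}. A \emph{centred form} of $A_k$
computes $b=A_kx$ by
\begin{align*}
&z_v=(x_v,\xi_{v'}),\qquad h_v=X_vz_v &&\text{for all }v,\\
&\xi_v=E_vz_v,\qquad(\zeta_v,f_v)=M_v(h_v,\zeta_{v'}),\qquad
(b_v,\eta_{v'})=G_v(\eta_v,f_v)&&\text{for }v\ne u,\\
&(b_u,\eta_{u'})=C(h_u,\zeta_{u'}).
\end{align*}
Each $E_v$ has orthonormal rows, the matrices $M_v$, $G_v$ and $C$ are square
orthogonal, and
\begin{equation}\label{eq:delta}
0\le\delta_v:=|\eta_v|-|\zeta_v|\le|\xi_v|\qquad(v\ne u).
\end{equation}
\end{definition}

The vectors $\xi_v$ and $\zeta_v$ travel from $v$ to its parent, and $\eta_v$
travels back along the same edge. Since $C$ is square,
\begin{equation}\label{eq:count}
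|h_u|=|x_u|+\sum_{u'}\delta_{u'}\ge|x_u| .
\end{equation}
Composing the relations gives
\begin{equation}\label{eq:global}
A_k=\cG\,(C\oplus I)\,\cM\,\cX .
\end{equation}
Here $\cX$ maps $x$ to the collection of all $h_v$. The orthogonal matrix $\cM$
maps this collection to $(h_u,\zeta_{u'})$ and all $f_v$. The orthogonal matrix
$\cG$ maps $(b_u,\eta_{u'})$ and all $f_v$ to $b$. Every map $x\mapsto z_v$ has
orthonormal rows, so
\begin{equation}\label{eq:norm}
\|A_k\|_F^2=\|\cX\|_F^2=\sum_v\|X_v\|_F^2 .
\end{equation}

Let $\cV$ be the map $x\mapsto z_u$, and let $\cU$ consist of the columns of
$\cG$ that multiply $(b_u,\eta_{u'})$. With the indices grouped by subtree,
\begin{equation}\label{eq:UV}
\cU=I\oplus\bigoplus_{u'}\cU_{u'},\qquad \cV=I\oplus\bigoplus_{u'}\cV_{u'},
\end{equation}
where $\cU_{u'}$ has $|\eta_{u'}|$ columns and $\cV_{u'}$ has $|\xi_{u'}|$ rows.

The next three lemmas create a centred form, perform Householder steps on it,
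and move its centre.

\begin{lemma}\label{lem:start}
A matrix with generators of order $(r,p)$ has a centred form at the root with
$|\xi_v|\le s$, $|\eta_v|\le r$ and $|\zeta_v|=0$.
\end{lemma}

\begin{proof}
Treat the nodes other than the root, children before parents. At $v$, a local QR
and a local LQ factorization give
\[
\Psi_v=G_v\begin{bmatrix}T\\0\end{bmatrix},\qquad
G_v^\top D_v=\begin{bmatrix}D'\\X_v\end{bmatrix},\qquad
\begin{bmatrix}\Phi_v\\D'\end{bmatrix}=\begin{bmatrix}L_1\\L_2\end{bmatrix}E_v,
\]
where $D'$ has as many rows as $T$. Replace the vectors on the edge above $v$ by
\[
\xi_v=E_vz_v,\qquad \eta_v=T\eta_v^{\rm old}+L_2\xi_v .
\]
Then $\xi_v^{\rm old}=L_1\xi_v$ and $(b_v,\eta_{v'})=G_v(\eta_v,X_vz_v)$. This is
the required relation at $v$, with $M_v=I$ and $f_v=h_v$.

At the parent, multiply the block columns of $\Phi$ and $D$ that belong to $v$ by
$L_1$. Multiply the block rows of $\Psi$ and $D$ that belong to $v$ by $T$, and
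write $L_2$ into the zero block of $D$ that belongs to $v$. The represented
matrix is unchanged. At the root, finish with $X_u=D_u$ and $C=I$.

By construction $|\eta_v|\le r$ and
$|\xi_v|=\min(|\xi_v^{\rm old}|+|\eta_v|,|z_v|)\le s$. By induction,
$|\eta_v|\le|x_v|+\sum|\eta_{v'}|\le|z_v|$. Hence $|\eta_v|\le|\xi_v|$, which is
\eqref{eq:delta}.
\end{proof}

\begin{lemma}\label{lem:elim}
Let $A_k$ be nonsingular and centred at $u$, and let all indices of
$J=\{k+1,\dots,k+j\}$ lie at $u$. Write a local QR factorization of $X_u$ as
\[
X_u=O\begin{bmatrix}R_1&R_2\\0&X_u^+\end{bmatrix},\qquad R_1\in\bbR^{j\times j}.
\]
Let $j$ Householder steps on $C(O\oplus I)$ produce reflectors $\check H_i$ with
vectors $\check y_i$ and scalars $\check\tau_i$. Then
\begin{equation}\label{eq:deflate}
\check H_j\cdots\check H_1\,C(O\oplus I)=\Sigma\oplus C^+
\end{equation}
for a diagonal sign matrix $\Sigma$ and an orthogonal $C^+$, and
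\begin{equation}\label{eq:output}
y_{k+i}[k+1{:}N]=\cU\check y_i,\qquad\tau_{k+i}=\check\tau_i,\qquad
R[J,k+1{:}N]=\Sigma\,[R_1,R_2]\,\cV .
\end{equation}
Replacing $(X_u,C)$ by $(X_u^+,C^+)$ gives a centred form of $A_{k+j}$.
\end{lemma}

\begin{proof}
By \eqref{eq:count}, $X_u$ has at least $j$ rows. The left side of
\eqref{eq:deflate} is orthogonal and its first $j$ columns are upper triangular,
so it has the stated form.

The indices in $J$ come first in $x_u$ and in $b_u$. If $x$ is supported on $J$,
then $\xi_v$, $\zeta_v$ and $f_v$ vanish for $v\ne u$. Therefore
\[
A_k[:,J]=\cU\,\bigl(C(O\oplus I)\bigr)[:,1{:}j]\,R_1 .
\]
These columns are independent, so $R_1$ has positive diagonal.
Lemma~\ref{lem:inv} now gives $y_{k+i}$ and $\tau_{k+i}$.

Since $\cU\check y_i=\cG(\check y_i,0)$, the reflector $H_{k+i}$ acts on the
trailing rows as $\cG(\check H_i\oplus I)\cG^\top$. By \eqref{eq:global}, the $j$
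steps only replace $C$ by $\check H_j\cdots\check H_1C$. The relation at the
centre becomes
\[
(b_u,\eta_{u'})=\bigl(\Sigma[R_1,R_2]z_u,\;C^+(X_u^+z_u^+,\zeta_{u'})\bigr),
\]
where $z_u^+$ is $z_u$ without its first $j$ entries. The first $j$ outputs give
the rows $J$ of $R$. The others do not involve $x[J]$ and give the centred form
of $A_{k+j}$.
\end{proof}

\begin{lemma}\label{lem:move}
Let $A_k$ be centred at $u$, and let $v$ be a neighbour of $u$. By changing only
the matrices at $u$ and $v$, one obtains a form centred at $v$ with
\begin{equation}\label{eq:growth}
|\xi_u|\le|\xi_v|,\qquad|\eta_u|\le|\zeta_v|+|\xi_v|,\qquad|\zeta_u|\le|\eta_v| .
\end{equation}
The left sides refer to the new form and the right sides to the old one.
\end{lemma}

\begin{proof}
We first treat $\cX$. Order $z_u$ as $(z_u^+,\xi_v)$ and put
$q=\min(|h_u|,|\xi_v|)$. A local QR factorization of the columns of $X_u$ that
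multiply $\xi_v$, followed by a local LQ factorization, gives
\begin{equation}\label{eq:split}
X_u=O\begin{bmatrix}LE_u&Z\\X_u^+&0\end{bmatrix}.
\end{equation}
The first block row has $q$ rows, and $E_u$ has $\min(q,|z_u^+|)$ orthonormal
rows. Put
\[
\xi_u=E_uz_u^+,\qquad h_u^+=X_u^+z_u^+,\qquad h^*=ZE_vz_v+L\xi_u ,
\]
so that $h_u=O(h^*,h_u^+)$. We hand the $q$ entries of $h^*$ over to $v$ by
setting
\[
z_v^+=(z_v,\xi_u),\qquad h_v^+=(h^*,h_v),\qquad
X_v^+=\begin{bmatrix}ZE_v&L\\X_v&0\end{bmatrix}.
\]

We now treat the orthogonal factor. Let $u''$ run over the neighbours of $u$
other than $v$, and put
\[
\mu=(h^*,\zeta_v),\qquad a=(h_u^+,\zeta_{u''}),\qquad o=(b_u,\eta_{u''}).
\]
After reordering rows and columns, $C(O\oplus I)$ is an orthogonal matrix $C_0$
with $(\eta_v,o)=C_0(\mu,a)$. Let $G_u$ be the orthogonal factor in a local QR
factorization of the block of $C_0$ that maps $\mu$ to $o$. The last
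$d=|o|-\min(|o|,|\mu|)$ rows of $(I\oplus G_u^\top)C_0$ then have the form
$[0,\Gamma]$, and $\Gamma$ has orthonormal rows. Use a local QR factorization of
$\Gamma^\top$ to find an orthogonal $M_u$ whose last $d$ rows are $\Gamma$. The
orthogonal matrix $(I\oplus G_u^\top)C_0(I\oplus M_u^\top)$ has last rows
$[0,I_d]$. Hence
\begin{equation}\label{eq:turn}
C_0=(I\oplus G_u)(C^*\oplus I_d)(I\oplus M_u)
\end{equation}
with $C^*$ orthogonal. With $|f_u|=d$, this says
\[
(\zeta_u,f_u)=M_ua,\qquad(\eta_v,\eta_u)=C^*(h^*,\zeta_v,\zeta_u),\qquad
o=G_u(\eta_u,f_u).
\]
The first and third relations are the ones required at $u$. The new central
matrix is the following composition of orthogonal maps, each acting on some of
the entries:
\[
(h^*,h_v,\zeta_{v'},\zeta_u)\xrightarrow{M_v}(h^*,\zeta_v,f_v,\zeta_u)
\xrightarrow{C^*}(\eta_v,f_v,\eta_u)\xrightarrow{G_v}(b_v,\eta_{v'},\eta_u).
\]
Here $v'$ runs over the old children of $v$.

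It remains to count dimensions. We have $|\xi_u|\le q\le|\xi_v|$ and
$|\eta_u|\le|\mu|=q+|\zeta_v|$. As $C^*$ is square,
$|\eta_v|+|\eta_u|=|\mu|+|\zeta_u|$. This proves \eqref{eq:growth} and shows that
$\delta_u=q-\delta_v$. By \eqref{eq:delta} and \eqref{eq:count}, both $|\xi_v|$
and $|h_u|$ are at least $\delta_v$, so $\delta_u\ge0$. Also $\delta_u\le q$ and
\[
\delta_u\le|h_u|-\delta_v=|x_u|+\sum_{u''}\delta_{u''}\le|z_u^+| .
\]
Thus $\delta_u\le\min(q,|z_u^+|)=|\xi_u|$, and \eqref{eq:delta} is preserved.
\end{proof}

Define
\[
g_j=r\bigl(\lfloor j/2\rfloor+1\bigr)+p\lceil j/2\rceil,
\qquad\text{so that}\qquad g_{-1}=0,\quad g_0=r,\quad g_{j+1}=g_{j-1}+s .
\]
Lemma~\ref{lem:elim} changes no dimension on any edge. By Lemmas~\ref{lem:start}
and~\ref{lem:move}, an edge that the centre has crossed $j$ times therefore has
\begin{equation}\label{eq:dims}
|\xi|\le s,\qquad|\eta|\le g_j,\qquad|\zeta|\le g_{j-1}.
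\end{equation}
This yields the main structural theorem.

\begin{theorem}\label{thm:rank}
Let $A\in\bbR^{N\times N}$ be nonsingular. Divide $1,\dots,N$ into consecutive,
possibly empty, intervals $I_0,I_1,\dots$, and let $\sigma_j$ be the union of the
intervals $I_i$ with $i\equiv j\pmod2$. If $\rank A[\sigma_1,\sigma_0]\le r$ and
$\rank A[\sigma_0,\sigma_1]\le p$, then for every $j$
\begin{equation}\label{eq:rank}
\rank Y[\sigma_{j+1},I_j]\le r\bigl(\lfloor j/2\rfloor+1\bigr)+p\lceil j/2\rceil,
\qquad\rank R[I_j,\sigma_{j+1}]\le r+p .
\end{equation}
For all integers $r,p,j_{\max}\ge0$ there are such a matrix and such intervals
for which both bounds are equalities for all $0\le j\le j_{\max}$.
\end{theorem}

\begin{proof}
Take a tree with two nodes, with $\sigma_0$ at the root and $\sigma_1$ at the
other node. Rank factorizations of the two off-diagonal submatrices give
generators of order $(r,p)$. Apply Lemma~\ref{lem:start}. Then apply
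Lemma~\ref{lem:elim} to $I_0,I_1,\dots$ in turn, moving the centre after each
interval. When $I_j$ is treated, the edge has been crossed $j$ times. By
\eqref{eq:UV} and \eqref{eq:output}, the two submatrices in \eqref{eq:rank} have
ranks at most $|\eta|$ and $|\xi|$. Now use \eqref{eq:dims}. The matrices that
give equality are constructed in Appendix~\ref{sec:sharp}.
\end{proof}

Call a matrix \emph{$(\rho_1,\rho_2)$-quasiseparable} if its submatrices strictly
below the diagonal have rank at most $\rho_1$, and those strictly above have rank
at most $\rho_2$. For the matrix \eqref{eq:bps}, let $\pos(i)$ be the position of
the index $i$ inside its block.

\begin{corollary}\label{cor:ranks}
Let $A$ be a nonsingular block BPS matrix, with $r,p,s$ as in \eqref{eq:rps}.
Every block of $R$ is $(s,s)$-quasiseparable. Every block in the $a$-th block
column of $Y$ is $(r+(a-1)s,\,as)$-quasiseparable.
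\end{corollary}

\begin{proof}
Fix a position $k$. Let $I_{2a-2}$ and $I_{2a-1}$ contain the indices of block $a$
with $\pos\le k$ and $\pos>k$, respectively. Then $A[\sigma_1,\sigma_0]$ is a
matrix of rank at most $r_0$ plus a matrix with at most $K\ell$ nonzero rows. Its
rank is thus at most $r$, and likewise $\rank A[\sigma_0,\sigma_1]\le p$. Apply
Theorem~\ref{thm:rank} with $g_{2a-2}=r+(a-1)s$ and $g_{2a-1}=as$.
\end{proof}

\begin{remark}\label{rem:notbps}
For $K\ge2$ the blocks of the factor matrix need not be BPS with bounded
parameters. Let $n=q^2$, and let $B=Q_BR_B$ be the direct sum of $q$ lower
bidiagonal matrices of ones, each of order $q$. For
$A=\left[\begin{smallmatrix}B&I\\0&I\end{smallmatrix}\right]$, the $(1,2)$ block
of $R$ is $Q_B^\top$. The matrix $Q_B$ is block diagonal, and the last column of
each of its blocks is a multiple of $(1,-1,1,\dots)$. The first rows and last
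columns of these blocks therefore meet in a nonsingular diagonal matrix of order
$q$. If $Q_B$ is BPS with upper bandwidth below $q-1$, the corresponding
submatrix of $WS^\top$ is lower triangular and nonsingular. So either the
bandwidth or the rank is at least $\sqrt n-1$.
\end{remark}

\section{Fast algorithms for the factorization and for linear systems}
\label{sec:algorithms}

The \emph{walk} of $A$ starts at the root and visits $\nu(1),\dots,\nu(N)$ in this
order, along shortest paths. Suppose that the tree has $t$ nodes with at most
$\beta$ indices each, and that the walk crosses each edge at most $c\ge1$ times.
Put
\[
w=\beta+cs .
\]

\begin{algorithm}[ht]
\caption{Householder QR factorization on a tree}\label{alg:qr}
\begin{algorithmic}
\State \textbf{Input:} generators of $A$.
\State \textbf{Output:} $Y$, $\tau$ and $R$ in the form \eqref{eq:output}.
\State Build a centred form at the root (Lemma~\ref{lem:start}) and set $k\gets0$.
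\While{$k<N$}
\If{the centre is $\nu(k+1)$}
\State Let $J=\{k+1,\dots,k+j\}$ be the longest such interval at the centre.
\State Apply Lemma~\ref{lem:elim}, store $\check y_i$, $\check\tau_i$ and
$\Sigma[R_1,R_2]$, and set $k\gets k+j$.
\Else
\State Move the centre one edge towards $\nu(k+1)$ (Lemma~\ref{lem:move}).
\EndIf
\State Replace $C$ by the orthogonal factor of its local QR factorization.
\EndWhile
\end{algorithmic}
\end{algorithm}

The last line of the loop has no effect in exact arithmetic. The matrices $\cU$
and $\cV$ are never formed. Instead, each pair $(E_v,G_v)$ is stored when it is
created, with pointers to the current pairs of the children of $v$. Nothing in
the subtree of $v$ changes until the centre next enters $v$. Hence pointers to
the pairs at the neighbours of the centre determine $\cU$ and $\cV$, and we store
these pointers with each $J$.

\begin{theorem}\label{thm:cost}
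Let $A$ be nonsingular, with generators of order $(r,p)$. In exact arithmetic,
Algorithm~\ref{alg:qr} represents the factors $Y$, $\tau$ and $R$ of
Section~\ref{sec:factors} by $O(ctw^2)$ numbers. It takes $O(ctw^3)$ operations,
or $O(ctw^\omega)$ with fast matrix multiplication. A system $Ax=b$ can then be
solved in $O(ctw^2)$ operations.
\end{theorem}

\begin{proof}
Correctness follows from Lemmas~\ref{lem:start}--\ref{lem:move}. The initial pass
treats $t-1$ nodes, and the loop runs at most $2ct$ times. By \eqref{eq:dims} and
the bound on the degree, every $z_v$ has $O(w)$ entries, and $C$ and every $G_v$
have order $O(w)$. Each $M_v$ is no larger than the $G_v$ or $C$ from which it
arose, so all local matrices have dimensions $O(w)$. Each step uses a bounded
number of products and Householder factorizations of such matrices. These cost
$O(w^3)$, or $O(w^\omega)$ with the recursive Householder algorithm
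\citep{elmroth,demmel}.

To compute $d=Q^\top b$, keep the unprocessed part of the vector in the
coordinates $\cG^\top b$. These consist of a central part $(b_u,\eta_{u'})$ and
the vectors $f_v$. Initially they are found by applying the matrices $G_v^\top$
from the leaves to the root. For an interval $J$, apply
$\check H_1,\dots,\check H_j$ to the central part and remove its first $j$
entries, which are $d[J]$. For a move from $u$ to $v$, apply the new $G_u^\top$ to
$(b_u,\eta_{u''})$ and the old $G_v$ to $(\eta_v,f_v)$. Each step costs $O(w^2)$.

To solve $Rx=d$, take the intervals $J$ in reverse order. By \eqref{eq:output},
\begin{equation}\label{eq:back}
R_1x[J]=\Sigma d[J]-R_2z_u^+ ,
\end{equation}
and $z_u^+$ depends only on entries of $x$ beyond $J$. Its parts $\xi_{u'}$ are
obtained by following the pointers. Evaluate $\xi_v=E_vz_v$ for a stored pair the
first time it is needed, and keep the result. There are $O(ct)$ pairs and
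intervals, and each costs $O(w^2)$.
\end{proof}

\begin{remark}
The algorithm can be stopped after any column, with the trailing matrix in
centred form. After the initial pass, its cost depends only on $w$ and on the
part of the walk already made. The partial factorizations of \citet{chen} thus
remain available.
\end{remark}

\subsection{Block BPS matrices}

\begin{corollary}\label{cor:block}
Let $A$ be a nonsingular block BPS matrix with $1\le s\le n$. Its Householder QR
factorization can be computed in $O(K^4s^2n)$ operations, or
$O(K^{\omega+1}s^{\omega-1}n)$ with fast multiplication. The storage and the cost
of a solve are $O(K^3sn)$.
\end{corollary}

\begin{proof}
Divide the positions into $t=\lceil n/s\rceil$ consecutive groups of length $s$,
the last possibly shorter. Use the path $1,\dots,t$, rooted at $1$, and put at
node $v$ all indices whose position is in group $v$. Then $\beta\le Ks$. The walk
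goes out and back at most once per block, so we may take $c=2K$ and $w=O(Ks)$.

We need generators. Let $B=[B_{ab}]$, and stack the matrices in \eqref{eq:bps}
into $U,V,W,S$ with $N$ rows. Let $S_{(v)}$ and $W_{(v)}$ denote the rows at node
$v$, and let $\Pi_v$ select the indices in the first $m$ positions of that node.
Put $\lambda_{t+1}=0$ and $\lambda_v^2=\lambda_{v+1}^2+\|S_{(v)}\|_F^2$. For
$v\ge2$ let
\begin{equation}\label{eq:gens}
\xi_v=\frac12\Bigl(\Pi_vx_v,\;\lambda_v^{-1}\sum_{i\ge v}S_{(i)}^\top x_i\Bigr),
\qquad
\Phi_v=\begin{bmatrix}\frac12\Pi_v&0&0\\[2pt]
\frac1{2\lambda_v}S_{(v)}^\top&0&\frac{\lambda_{v+1}}{\lambda_v}I\end{bmatrix}.
\end{equation}
The sum is over nodes. The second part of $\xi_v$ is omitted if $\lambda_v=0$,
and $\xi_{t+1}$ is empty. The block of $D_v$ from $x_v$ to $b_v$ is the principal
submatrix of $A$ at $v$. The block from $\xi_{v+1}$ to $b_v$ is
\[
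2\,[\,B_{(v,v+1)}\Pi_{v+1}^\top,\;\lambda_{v+1}W_{(v)}\,],
\]
where $B_{(v,v+1)}$ has the rows of $B$ at $v$ and the columns at $v+1$. The same
construction for $A^\top$ gives, after transposition, $\Psi_v$ and the block from
$x_v$ to $\eta_{v+1}$. These generators have order $(r,p)$ and need a bounded
number of local products per node. Apply Theorem~\ref{thm:cost}.
\end{proof}

\subsection{Arrowhead matrices from $hp$-FEM}

The $B^3$-arrowhead matrices of \citet[Definition 4.1]{knook} are block banded,
with a leading block of order $n_0$ followed by $P$ blocks of order $n$. The
blocks in the first block row and column are banded, and all others are diagonal.
For one-dimensional $hp$-FEM, $n$ is the number of elements, $|n_0-n|\le1$, and
$P$ grows with the polynomial degree. The Householder QL factorization is the QR
factorization with the order of rows and columns reversed.

\begin{corollary}\label{cor:hp}
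Let $A$ be a nonsingular $B^3$-arrowhead matrix with $|n_0-n|\le1$. Suppose that
its block bandwidths and the bandwidths of its blocks are at most $\kappa$. Its
Householder QL factorization, and a solve with it, take $O(N)$ operations. The
constant depends only on $\kappa$.
\end{corollary}

\begin{proof}
After reversal the exceptional block is number $P+1$, and all blocks have
bandwidths at most $\kappa+1$. Write $(a,i)$ for position $i$ of block $a$. For
$a\le P-\kappa$, the row and the column $(a,i)$ have nonzero entries only at
indices $(a',i)$ with $|a'-a|\le\kappa$, and none in block $P+1$.

Let $a\le P-2\kappa$. By induction on the steps, the reflector for column $(a,i)$
involves only the rows $(a,i),\dots,(a+\kappa,i)$, and these rows vanish outside
the columns $(a,i),\dots,(a+2\kappa,i)$. These steps are thus Householder steps
on $n$ independent banded matrices. They cost $O(N)$ in total and alter only the
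diagonals of blocks. What remains has at most $2\kappa+1$ block rows and columns,
all with banded blocks. Corollary~\ref{cor:block} treats it in $O(n)$ operations.
(If $n<s$, it has bounded order.)
\end{proof}

\subsection{HSS matrices}

\begin{corollary}\label{cor:hss}
Let $A$ be a nonsingular HSS matrix with generators of order $(r,p)$, $s\ge1$, on
a tree with $O(N/s)$ nodes and $O(s)$ indices per leaf. Its Householder QR
factorization takes $O(s^2N)$ operations and $O(sN)$ storage. Both $Y$ and $R$
have HSS ranks at most $s$ on the same tree.
\end{corollary}

\begin{proof}
The indices below a node form an interval $I_1$, so $c=2$ in
Theorem~\ref{thm:cost}. Let $I_0$ and $I_2$ contain the indices before and after
$I_1$. The nonzero parts of the HSS blocks of the factors are $Y[I_1,I_0]$,
$Y[I_2,I_1]$, $R[I_0,I_1]$ and $R[I_1,I_2]$. Theorem~\ref{thm:rank} bounds their
ranks by $r$, $s$, $s$ and $s$.
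\end{proof}

\section{Numerical stability}\label{sec:stability}

Call generators \emph{contractive} if $\|\Phi_v\|_2\le1$ and $\|\Psi_v\|_2\le1$
for all $v$, and define their \emph{size} by
\[
\alpha^2=\sum_v\|D_v\|_F^2 .
\]
Because of the zero blocks in Definition~\ref{def:gen}, $D_v$ contributes to
$A[i,j]$ only when $v$ is the lowest common ancestor of $\nu(i)$ and $\nu(j)$.
Hence $\|A\|_F\le\alpha$ for contractive generators. Equality holds for
\emph{orthonormal} generators, for which each $\Phi_v$ has orthonormal rows and
each $\Psi_v$ has orthonormal columns.

We use the standard model of floating-point arithmetic with unit roundoff $\eps$,
without overflow or underflow, and conventional matrix multiplication.

\begin{theorem}\label{thm:stable}
There is a polynomial $\phi$ with the following property. Let $A$ have
contractive generators of size $\alpha$, and suppose that
$\gamma:=ct\,\phi(w)\,\eps\le1$. Let $\hat y_k$, $\hat\tau_k$ and $\hat R$ be the
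factors represented by the computed output of Algorithm~\ref{alg:qr}. Then there
are orthogonal matrices $\tilde H_k=I-\tilde\tau_k\tilde y_k\tilde y_k^\top$ with
\[
A+\Delta A=\tilde H_1\cdots\tilde H_N\hat R,\qquad\|\Delta A\|_F\le\gamma\alpha,
\qquad\|\tilde y_k-\hat y_k\|_2+|\tilde\tau_k-\hat\tau_k|\le\gamma .
\]
If $\hat R$ is nonsingular, the computed solution of $Ax=b$ satisfies
$(A+\Delta A')\hat x=b+\Delta b$, with $\|\Delta A'\|_F\le\gamma\alpha$ and
$\|\Delta b\|_2\le\gamma\|b\|_2$.
\end{theorem}

\begin{proof}
Write $\Oe$ for a quantity whose norm is at most $\eps$ times a fixed polynomial
in $w$. For $\phi$ large enough, any product of $O(ct)$ factors $1+\Oe$ that
occurs below is at most $2$. We use three facts about local matrices. The first
two are in \citet[Section 3.5, Lemmas 19.1--19.3 and Theorem 19.4]{higham}.
\begin{enumerate}
\item[(i)] The error in a computed product $XX'$ is $\Oe\|X\|_F\|X'\|_F$.
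\item[(ii)] The computed result of Householder steps on $X$ equals a product of
exact reflectors times $X+\Delta X$. Each column of $\Delta X$ is $\Oe$ relative
to that column of $X$. The exact reflectors may be taken to have the computed
vectors. Their scalars and their product differ by $\Oe$ from the computed ones.
\item[(iii)] An upper triangular $T$ with $T^\top T=I+\Oe$ is within $\Oe$ of a
diagonal sign matrix. Indeed $T^\top=T^{-1}+\Oe$, and $T^{-1}$ is upper
triangular. So if $X^\top X=I+\Oe$, the orthogonal factor in a computed local QR
factorization of $X$ has leading columns $X+\Oe$.
\end{enumerate}

Each stored $E_v$, $M_v$, $G_v$ and $C$ is an identity matrix or is taken directly
from the orthogonal factor of one local factorization. By (ii) it is within $\Oe$
of a matrix with exactly orthonormal rows, and this distance does not grow with
the number of steps. These exact matrices and the computed $X_v$ make up a
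centred form, since \eqref{eq:delta} involves only dimensions. Call the matrix it
represents $\tilde A$. We follow $\tilde A$ through the algorithm.

\emph{The initial pass.} By (i) and (ii), treating a node $v$ amounts to
perturbing its generators, treating it exactly, and perturbing the generators of
its parent. Each perturbation is $\Oe$ relative to the matrices that enter the
operation. The row-wise form of (ii) for the LQ factorization keeps the errors in
$\Phi_v$ and $D'$ separate.

In an exact step, $\|T\|_2=\|\Psi_v\|_2$ and $\|L_1\|_2=\|\Phi_v\|_2$, and the
matrices that replace $\Phi_v$ and $\Psi_v$ have norm at most one. So the product
of $\max(1,\|\Phi_v\|_2)\max(1,\|\Psi_v\|_2)$ over all nodes grows by a factor of
at most $1+\Oe$ per step, and stays below $2$. Thus the maps $x\mapsto z_v$ and
$(b_v,\eta_{v'})\mapsto b$ have $2$-norm $O(1)$ throughout.

Each block of an original $D_v$ is multiplied by at most one $T$ and one $L_1$.
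Each $L_2$ fills a zero block, and its Frobenius norm is at most that of the
current $D$ of the child. By induction, the squared Frobenius norm of the current
$D_v$ is at most a constant times the sum of the original ones over the subtree
of $v$. In particular it is $O(\alpha^2)$.

For an untreated $v$, the maps $\xi_v\mapsto b$ and $x\mapsto\eta_v$ are sums of
one term per ancestor of $v$. Each term is bounded in the Frobenius norm by a
constant times the original $D$ of that ancestor. The zero blocks along this path
are still present, so the terms have disjoint supports. Both maps therefore have
Frobenius norm $O(\alpha)$. Hence each perturbation changes the represented matrix
by $\Oe\alpha$, and the pass ends with $\|\tilde A-A\|_F\le t\,\Oe\alpha$.

\emph{A move.} By (i) and (ii), \eqref{eq:split} holds with the exact $O$ and
$E_u$ after a perturbation of $X_u$ of size $\Oe\|X_u\|_F$. The computed $ZE_v$ has
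an error of the same size. By \eqref{eq:norm}, these errors change $\tilde A$ by
$\Oe\|\tilde A\|_F$.

For the exact $C_0$ and $G_u$, the last $d$ rows of $(I\oplus G_u^\top)C_0$ are
$[\Oe,\Gamma]$, so $\Gamma\Gamma^\top=I+\Oe$. By (iii), the last rows of $M_u$ are
$\Gamma+\Oe$. The orthogonal matrix $(I\oplus G_u^\top)C_0(I\oplus M_u^\top)$ thus
has last rows $[0,I_d]+\Oe$. The two off-diagonal blocks of an orthogonal matrix
with square diagonal blocks have the same Frobenius norm. Therefore
\eqref{eq:turn} holds up to $\Oe$, with an orthogonal $C^*$ within $\Oe$ of the
computed one. By (i) and (iii), forming and reorthogonalizing the new central
matrix adds another $\Oe$. So the orthogonal factor in \eqref{eq:global} is
perturbed by $\Oe$ in the $2$-norm. In total the move changes $\tilde A$ by
$\Oe\|\tilde A\|_F$.

\emph{Householder steps.} By (ii), the factorization of $X_u$ in
Lemma~\ref{lem:elim} is exact after a perturbation of size $\Oe\|X_u\|_F$. The
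exact reflectors with the computed vectors $\check y_i$ make the first $j$ columns
of $C(O\oplus I)$ upper triangular up to $\Oe$. By (iii) and the same fact on
off-diagonal blocks, \eqref{eq:deflate} holds up to $\Oe$. Here $\Sigma$ holds the
computed signs and $C^+$ is the exact matrix obtained by reorthogonalization.
Hence \eqref{eq:deflate} holds exactly when $C$ is replaced by an orthogonal
matrix at distance $\Oe$. The last paragraph of the proof of Lemma~\ref{lem:elim}
does not use nonsingularity. It shows that the reflectors with vectors
$\tilde y_{k+i}=\cU\check y_i$ turn a matrix within $\Oe\|\tilde A\|_F$ of
$\tilde A$ into the rows $J$ of a triangular matrix $\tilde R$ and the next
$\tilde A$.

\emph{Accumulation.} The loop runs at most $2ct$ times, so
$\|\tilde A\|_F=O(\alpha)$ throughout. Moving each perturbation to the left
through the preceding reflectors does not change its norm. Hence
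\[
\|A-\tilde H_1\cdots\tilde H_N\tilde R\|_F\le ct\,\Oe\alpha .
\]
Using the stored $E_v$ and $G_v$ in place of the exact ones changes each $\cU$ and
$\cV$ by $t\,\Oe$ in the $2$-norm. Since $\|\check y_i\|_2\le2$, this gives
$\|\hat y_k-\tilde y_k\|_2\le t\,\Oe$. Row by row it also gives
$\|\hat R-\tilde R\|_F\le t\,\Oe\|\tilde R\|_F$. The claims on the factorization
follow.

\emph{The solve.} The vector $\hat d$ results from $O(ct)$ local maps, each within
$\Oe$ of an orthogonal one. The exact maps compose to
$\tilde H_N\cdots\tilde H_1$. So $\hat d=\tilde H_N\cdots\tilde H_1(b+\Delta b)$
with $\|\Delta b\|_2\le ct\,\Oe\|b\|_2$. Each computed $\xi_v$ equals $E_v+\Oe$
times the computed $z_v$. For each $J$, the computed $z_u$ is therefore obtained
from $\hat x$ by a matrix within $t\,\Oe$ of $\cV$. Substitution solves
\eqref{eq:back} exactly for a relative perturbation $\Oe$ of $[R_1,R_2]$
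\citep[Section 8.1]{higham}. Thus $(\tilde R+\Delta R)\hat x=\hat d$ with
$\|\Delta R\|_F\le t\,\Oe\|\tilde R\|_F$, which proves the last claim.
\end{proof}

For a block BPS matrix define
\[
\alpha_0^2=\|B\|_F^2+\sum_{\pos(i)>\pos(j)}\|U[i,:]\|^2\|V[j,:]\|^2
+\sum_{\pos(i)<\pos(j)}\|W[i,:]\|^2\|S[j,:]\|^2 .
\]
If all blocks are banded, with $r_0=p_0=0$, then $\alpha_0=\|A\|_F$.

\begin{corollary}\label{cor:stable}
Fix the ranks and bandwidths, and let $N\eps$ be sufficiently small. The backward
errors in $A$ for the factorization and the solve are $O(N\eps)\alpha_0$ in
Corollary~\ref{cor:block} with $K$ fixed. They are $O(N\eps)\|A\|_F$ in
Corollary~\ref{cor:hp}, and in Corollary~\ref{cor:hss} with orthonormal generators.
\end{corollary}

\begin{proof}
For the generators \eqref{eq:gens}, the Cauchy--Schwarz inequality gives
$\|\Phi_v(x,\xi)\|^2\le\frac12\|x\|^2+\|\xi\|^2$, and the same holds for
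$\Psi_v^\top$. So they are contractive. Summing the blocks of the $D_v$ gives
$\alpha\le2\alpha_0$. The construction represents $A$ for any positive values of
the nonzero $\lambda_v$, in particular for the computed ones. With those, $\Phi_v$
and $\Psi_v$ have norms at most $1+\Oe$, which is all that the analysis of the
initial pass needs. Rounding the generators causes perturbations of the size
already bounded there.

In Corollary~\ref{cor:hp}, the preliminary steps are at most $N$ reflectors of
bounded length. They contribute $O(N\eps)\|A\|_F$ by (ii), and the remaining
matrix has banded blocks. The HSS case is Theorem~\ref{thm:stable} with
$\alpha=\|A\|_F$.
\end{proof}

\begin{remark}\label{rem:unstable}
\citet{chen} store $R$ as a banded matrix plus $\triu(W_n\tilde S^\top,1)$, with
$\tilde S=[S,A^\top U]$. Rounding $\tilde S$ alone can cause a large backward
error. Take $K=1$, $n=60$, $\ell=m=0$, $B=I$ and
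\[
U[i]=2^{-i},\qquad V[i]=2^i,\qquad W[i]=S[i]=1 .
\]
The entries of $A$ lie in $[0,1]$, and $\alpha_0=\|A\|_F$, so
Corollary~\ref{cor:stable} gives our algorithm a bound relative to $\|A\|_F$. We
have $1-2^{-j}\le(A^\top U)[j]\le1$. In double precision, rows $59$ and $60$ of
$\tilde S$ therefore both round to $(1,1)$. For every $\hat R$ stored with the
rounded $\tilde S$, the vectors $\hat Re_{58}$ and $\hat R(e_{60}-e_{59})$ then
have disjoint supports. On the other hand, $A(e_{60}-e_{59})=\frac12e_{60}$,
$A[60,58]=\frac14$ and $\|Ae_{58}\|_2<8$. If $A+\Delta A=Q\hat R$ with $Q$
orthogonal and $\delta=\|\Delta A\|_2$, it follows that
\[
\tfrac18\le\bigl(\tfrac12+8\sqrt2\bigr)\delta+\sqrt2\,\delta^2 .
\]
Hence $\delta>10^{-2}$, however the rest of $\hat R$ is computed.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have found the exact worst-case growth of off-diagonal ranks in the
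Householder QR factorization, for a splitting of the indices into two classes. It
is linear in the number of changes of class. The proof gives an algorithm that,
for bounded ranks and bandwidths, has linear cost for a fixed number of BPS
blocks, for one-dimensional $hp$-FEM arrowhead matrices and for HSS matrices. Its
backward error bound does not involve the condition number. We report no
implementation or timings.

\subsection*{Future work}

Theorem~\ref{thm:rank} is sharp for one splitting at a time. We have not shown
that Corollary~\ref{cor:ranks} is sharp within the class \eqref{eq:bps}, or that
the factor $K^4$ in Corollary~\ref{cor:block} is necessary. The quantity
$\alpha_0$ can be much larger than $\|A\|_F$, for example when the terms of
\eqref{eq:bps} cancel. It would be useful to know how cheaply such generators can
be normalized to full accuracy.

\appendix
\section{Sharpness of the rank bounds}\label{sec:sharp}

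We prove the last statement of Theorem~\ref{thm:rank}. For $r=p=0$ take $A=I$.
Given two examples, form their direct sum and order its indices so that the two
intervals $I_j$ become one, keeping the order within each summand. Each
Householder step acts on one summand only, so all the ranks in \eqref{eq:rank}
add. The bounds are linear in $(r,p)$. It is thus enough to treat $(r,p)=(1,0)$
and $(r,p)=(0,1)$. Put $j_0=0$ in the first case and $j_0=1$ in the second. In
both cases
\begin{equation}\label{eq:gcount}
g_j=\#\{i:\ j_0\le i\le j,\ i\equiv j\ (\mathrm{mod}\ 2)\}.
\end{equation}

\paragraph{The matrix.}
Choose $q>j_{\max}$ with $q-j_0$ odd. The indices are the pairs $(i,j)$ with
$j_0\le i\le q$ and $i\le j\le q+1$. They are ordered by $j$ and then by $i$, and
$I_j$ contains the pairs with second entry $j$. Arrange the pairs with first entry
$i$ in a directed path
\[
\cdots\to(i,i+4)\to(i,i+2)\to(i,i)\to(i,i+1)\to(i,i+3)\to\cdots .
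\]
This path starts in $\sigma_i$ and ends in $\sigma_{i+1}$. Join the paths $j_0$ and
$j_0+1$ into one cycle, then the next two paths, and so on. The cycles define a
permutation $\pi$, with matrix $\Pi e_k=e_{\pi(k)}$. The indices $k$ and $\pi(k)$
are in different classes exactly when $k$ is one of the indices $k_i:=(i,i)$.

Let $Ze_{k_i}=e_{k_{i+1}}$ for $j_0\le i<q$, and let the other columns of $Z$
vanish. For $\theta>0$, let $\Lambda$ be diagonal, with $\theta^i$ at $k_i$ and $1$
elsewhere. Define the nonsingular matrix
\begin{equation}\label{eq:example}
A=\Pi\Lambda(I+Z)(I-Z^\top)=\Pi(I+\theta Z)\,\Lambda(I-Z^\top).
\end{equation}
On the indices $k_i$, the product $(I+Z)(I-Z^\top)$ is tridiagonal, and its only
nonzero diagonal entry is at $k_{j_0}$. On the other indices it is the identity.
The rows $\pi(k_{i\pm1})$ are in the class of $k_i$. So the only entry of $A$ that
links the two classes is $A[\pi(k_{j_0}),k_{j_0}]$, and the off-diagonal ranks are
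$(r,p)$.

\paragraph{The Householder vectors.}
The factor $\Lambda(I-Z^\top)$ is upper triangular with positive diagonal. By
Lemma~\ref{lem:inv}, $A$ has the same reflectors as $\Pi(I+\theta Z)$, which tends
to $\Pi$ as $\theta\to0$. Let $\theta\to0$ along a sequence on which the sign
chosen in each Householder step is constant.

Let $k\in I_j$ with $j\le q$, and let $\pi_k$ be obtained from $\pi$ by deleting
the indices before $k$ from their cycles. We claim that the trailing matrix of
$\Pi(I+\theta Z)$ before step $k$ tends to a signed permutation matrix of $\pi_k$.
This holds at the first step. Suppose it holds at step $k$. Every cycle meets
$I_{q+1}$, so $\pi_k(k)\ne k$. Hence
\[
y_k\to e_k\pm e_{\pi_k(k)},\qquad\tau_k\to1 .
\]
The limiting reflector exchanges the rows $k$ and $\pi_k(k)$, up to sign. This
deletes $k$ from its cycle and proves the claim at the next step.

Now let $k=(i,j)$ with $i\equiv j\pmod 2$. From $k$, the path runs through earlier
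intervals only until it reaches $(i,j+1)$. Thus $\pi_k(k)=(i,j+1)$. The submatrix
of $Y[\sigma_{j+1},I_j]$ with these columns $(i,j)$ and rows $(i,j+1)$ therefore
tends to a diagonal sign matrix. Its order is $g_j$ by \eqref{eq:gcount}. So the
first bound in \eqref{eq:rank} is attained for all small $\theta$ in the sequence.

\paragraph{The triangular factor.}
By \eqref{eq:example}, $R=R_\theta\Lambda(I-Z^\top)$, where $R_\theta$ is the
triangular factor of $\Pi(I+\theta Z)$. Since $R_\theta^\top R_\theta\to I$, the
off-diagonal entries of $R_\theta$ tend to $0$ and the diagonal entries tend to
$1$ in modulus. For $j_0\le j<q$,
\[
R[k_j,k_{j+1}]=\theta^j\bigl(\theta R_\theta[k_j,k_{j+1}]-R_\theta[k_j,k_j]\bigr)
\ne0
\]
when $\theta$ is small. This attains the second bound for $j\ge j_0$.

There remains $j=0$ in the case $j_0=1$, where $I_0$ is empty. Add a first index
$k_0$, forming $I_0$, and give its row and column just two nonzero entries,
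$A[k_0,k_0]=A[k_0,k_1]=1$. The submatrix $A[\sigma_0,\sigma_1]$ still has only one
nonzero column, and $A[\sigma_1,\sigma_0]$ is still zero. The first reflector is
the identity, $R[k_0,k_1]=1$, and all later steps are unchanged. This completes
the proof of Theorem~\ref{thm:rank}. \qed

\end{document}
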